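\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\TD}{\mathrm{TD}}
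\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Neural Natural Policy Gradient:\\ A Short Proof of Global Optimality and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Cai, Yang, and Wang showed that natural policy gradient, with wide two-layer ReLU networks as actor and critic, reaches a globally optimal policy at a $1/\sqrt{T}$-rate. We give a short proof of their theorem for the same algorithm, with no additional assumption and with the analysis of the critic included. By positive homogeneity, the actor is exactly an exponential weights algorithm whose gain is an average of tangent models of the network. The action-value function differs from this gain by four terms, each bounded directly. The only outside tools are Hoeffding's lemma and the uniform law of large numbers for VC classes. The argument also removes a factor of order $T$ from one error term, which lowers the sufficient width from $R^{10}T^{6}$ to $R^{10}T^{4}$, where $R$ is the radius of the parameter space.
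\end{abstract}

\section{Introduction}

Natural policy gradient \citep{kakade2002natural} improves a policy by following the gradient of the expected total reward, preconditioned by the Fisher information matrix. In deep reinforcement learning, the policy (actor) and the estimate of its action-value function (critic) are neural networks, and the critic is trained by temporal-difference learning (TD). The main theorem of \citet[Theorem 4.13]{wang2020neural} states that for wide two-layer ReLU networks with a shared initialization, $T$ actor updates bring the optimality gap down to order $1/\sqrt{T}$.

The original proof is long. For the actor, it expands a Kullback--Leibler (KL) divergence and bounds three remainders in separate lemmas, two of which split their remainder further. For the critic, it imports the convergence theorem of \citet{cai2019neural}. That theorem in turn requires the fixed point of a projected Bellman operator, a comparison of the true and linearized semigradients, a variance bound, and two descent lemmas.

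We give a proof that needs none of these steps. It is organized around the \emph{tangent models} $\phi_\theta^\top\alpha$, where $\phi_\theta$ is the gradient of the network at $\theta$ and $\alpha$ is a second parameter. Near the initialization, a tangent model hardly depends on $\theta$. Two observations make this one fact sufficient.
\begin{itemize}
\item[(i)] By homogeneity and the fundamental theorem of calculus, one actor update changes the logits by exactly the learning rate times an average of tangent models. The usual regret bound for exponential weights therefore applies to the neural policies themselves, with no remainder.
\item[(ii)] After the TD recursion is summed, its comparator appears in a single linear functional. We minimize this functional over a ball in closed form. Hence we construct neither a fixed point nor a network that approximates the action-value function.
\end{itemize}
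The theorem then follows from one identity, \eqref{eq:decomp}. We do not treat the separate results of \citet{wang2020neural} on vanilla policy gradient.

\vskip4pt
\noindent{\bf Related Work.}
The reduction of policy optimization to exponential weights \citep{freund1997decision} at each state is due to \citet{even2009online}. \citet{agarwal2021theory} turn it into a short regret lemma for natural policy gradient. That lemma requires the log-policy to be smooth in its parameter, which fails for ReLU networks. \citet{liu2019neural} and \citet{alfano2023novel} regard the change in the logits as an inexact mirror step, as we do. Their actors, however, fit the new logits by regression, and the regression error controls the inexactness. \citet{huang2026finite} pair a neural critic with an explicit exponential weights actor. The closest later work is \citet{cayci2022finite}, who give a drift analysis of a neural natural actor-critic method and stress that the approximation of action-value functions must be uniform over the policies. They obtain better widths than ours, for a different algorithm with entropy regularization and a constraint on each neuron.

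For the critic, we start from the projected recursion of \citet{bhandari2018finite} and the contraction inequality of \citet{tsitsiklis1997analysis}. The use of homogeneity in such a recursion comes from \citet{ji2020polylog} and \citet{brandfonbrener2020geometric}. The projected Bellman fixed point is also avoided by \citet{cayci2021sample}, for other variants of TD, and by \citet{tian2023performance}, for smooth activations. Both fix an approximating network in advance. The link between approximating a kernel and approximating functions by random features is known; see \citet{bach2017equivalence}.

Two of our lemmas are shortened versions of existing arguments. Lemma \ref{lem:lin} follows the sign-change estimate of \citet{cai2019neural}, and Lemma \ref{lem:actor} follows the residual comparison of \citet{wang2020neural}. What we have not found elsewhere is the exact formula \eqref{eq:gain} for the gain, the resulting decomposition \eqref{eq:decomp}, and the choice of comparator in (ii).

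\vskip4pt
\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\sigma}$ and $\|\cdot\|_{\sigma,1}$ for the $L_2(\sigma)$- and $L_1(\sigma)$-norms. A vector $\theta\in\RR^{md}$ has blocks $[\theta]_1,\dots,[\theta]_m\in\RR^d$. Unless stated otherwise, the constants in $\cO(\cdot)$ depend only on the quantities $\gamma$, $Q_{\max}$, $c$, and $M$ defined below.

\section{Background}

Let $(\cS,\cA,\cP,\zeta,r,\gamma)$ be a Markov decision process with a finite action space $\cA$, transition kernel $\cP$, initial distribution $\zeta$, and discount factor $\gamma\in(0,1)$. The reward may be random and satisfies $|r|\le Q_{\max}$. We write $x=(s,a)$. The value functions of a policy $\pi$ are the bounded solutions of
\begin{equation}\label{eq:bellman}
Q^\pi(x)=\EE\bigl[(1-\gamma)\, r(x)+\gamma\, V^\pi(s')\bigr],\qquad V^\pi(s)=\langle Q^\pi(s,\cdot),\pi(\cdot\,|\,s)\rangle,
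\end{equation}
where $s'\sim\cP(\cdot\,|\,x)$. The state visitation measure is $\nu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP(S_t\in\cdot)$, where $S_0\sim\zeta$ and the actions follow $\pi$. The stationary state distribution is $\varrho_\pi$. The corresponding state-action distributions are $\sigma_\pi=\pi\cdot\nu_\pi$ and $\varsigma_\pi=\pi\cdot\varrho_\pi$. The expected total reward is
\[
J(\pi)=\EE_\zeta[V^\pi]=\EE_{\sigma_\pi}[r].
\]
We denote an optimal policy by $\pi^*$ and its visitation measures by $\nu_*$ and $\sigma_*$.

\section{Neural Natural Policy Gradient}\label{sec:algo}

This section recalls the algorithm of \citet{wang2020neural}, which we leave unchanged.

\subsection{Overparameterized Neural Policy}

State-action pairs are unit vectors in $\RR^d$, where $d\ge2$. Draw $b_j\sim\mathrm{Unif}\{-1,1\}$ and $[W]_j\sim\mu=N(0,I_d/d)$ independently for $j\in[m]$. The network and its feature mapping are
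\[
f_\theta(x)=\frac{1}{\sqrt m}\sum_{j=1}^m b_j\max\{x^\top[\theta]_j,0\},\qquad
[\phi_\theta(x)]_j=\frac{b_j}{\sqrt m}\,\ind\{x^\top[\theta]_j>0\}\,x .
\]
We have $\|\phi_\theta(x)\|\le1$, together with the homogeneity relations
\begin{equation}\label{eq:homog}
f_\theta=\phi_\theta^\top\theta,\qquad f_{\tau\theta}=\tau f_\theta\ \ (\tau\ge0),\qquad \phi_{\tau\theta}=\phi_\theta\ \ (\tau>0).
\end{equation}
The actor and the critic share the parameter space $\cB=\{\alpha:\|\alpha-W\|\le R\}$, where $R>1$. The $i$-th policy is
\[
\pi_i(a\,|\,s)=\frac{\exp(\tau_i f_{\theta_i}(s,a))}{Z_i(s)},\qquad Z_i(s)=\sum_{a\in\cA}\exp\bigl(\tau_i f_{\theta_i}(s,a)\bigr).
\]
We put $\sigma_i=\sigma_{\pi_i}$ and $\varsigma_i=\varsigma_{\pi_i}$. Within iteration $i$, a bar denotes centering under $\pi_i$, that is, $\bar h(s,a)=h(s,a)-\sum_{a'}\pi_i(a'\,|\,s)\,h(s,a')$.

\subsection{Actor and Critic Updates}

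The algorithm starts from $\theta_1=W$ and uses
\[
\eta=1/\sqrt T,\qquad \tau_i=(i-1)\,\eta,\qquad \eta_{\TD}=\min\bigl\{(1-\gamma)/8,\,1/\sqrt{T_{\TD}}\bigr\}.
\]
Iteration $i\in[T]$ computes a critic parameter $\omega_i$ and then updates the actor.

\vskip4pt
\noindent{\bf Actor Update.}
From samples $x_1,\dots,x_B$ of $\sigma_i$, estimate the Fisher information matrix and the policy gradient by
\[
\hat F_i=\frac{\tau_i^2}{B}\sum_{\ell=1}^B\bar\phi_{\theta_i}(x_\ell)\,\bar\phi_{\theta_i}(x_\ell)^\top,\qquad
\hat\nabla_i=\frac{\tau_i}{B}\sum_{\ell=1}^B f_{\omega_i}(x_\ell)\,\bar\phi_{\theta_i}(x_\ell).
\]
Then set
\begin{equation}\label{eq:actor}
\delta_i\in\argmin_{\alpha\in\cB}\|\hat F_i\alpha-\tau_i\hat\nabla_i\|,\qquad \tau_{i+1}\theta_{i+1}=\tau_i\theta_i+\eta\,\delta_i .
\end{equation}
Since $\theta_{i+1}$ is a convex combination of $\theta_i$ and $\delta_i$, every $\theta_i$ lies in $\cB$.

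\vskip4pt
\noindent{\bf Critic Update.}
Start from $\omega_i(0)=W$. At each step $t<T_{\TD}$, draw a fresh independent tuple consisting of $x_t\sim\varsigma_i$, its reward $r_t$, and the next state-action pair $x_t'$ under $\cP$ and $\pi_i$. With $\Pi_\cB$ the Euclidean projection onto $\cB$, set
\begin{equation}\label{eq:td}
\begin{aligned}
\Delta_t&=f_{\omega_i(t)}(x_t)-(1-\gamma)\,r_t-\gamma\, f_{\omega_i(t)}(x_t'),\\
\omega_i(t+1)&=\Pi_\cB\bigl(\omega_i(t)-\eta_{\TD}\,\Delta_t\,\phi_{\omega_i(t)}(x_t)\bigr).
\end{aligned}
\end{equation}
The output is $\omega_i=N^{-1}\sum_{t=0}^{N-1}\omega_i(t)$, where $N=T_{\TD}+1$.

\section{Main Results}

We first state the conditions used for the critic.

\begin{definition}[Function Class and Approximation Error]\label{def:class}
Let $\cF_{R,\infty}$ consist of the functions
\[
x\mapsto f_W(x)+\int\ind\{w^\top x>0\}\,x^\top\iota(w)\ud\mu(w),\qquad \sup_w\|\iota(w)\|_\infty\le R/\sqrt d .
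\]
Put $\kappa_i=\inf_{q\in\cF_{R,\infty}}\|Q^{\pi_i}-q\|_{\varsigma_i,1}$ and $\kappa=\max_{i\in[T]}(\EE[\kappa_i^2])^{1/2}$.
\end{definition}

Assumption 4.1 of \citet{wang2020neural} requires $Q^\pi\in\cF_{R,\infty}$ for every $\pi$, which gives $\kappa=0$. We keep $\kappa$ in the bounds for the reason given in Remark \ref{rem:kappa}.

\begin{assumption}[Regularity]\label{asu:reg}
Call a distribution \emph{admissible} if it equals $\tilde\pi\cdot\nu_\pi$ or $\tilde\pi\cdot\varrho_\pi$ for some policies $\pi$ and $\tilde\pi$. There is $c>0$ such that $\sigma\{x:|y^\top x|\le u\}\le c\,u/\|y\|$ for every admissible $\sigma$, every $y\neq0$, and every $u>0$.
\end{assumption}

The next proposition concerns the average of the networks visited by TD. This average appears only in the analysis.

\begin{proposition}[Critic Error]\label{prop:critic}
Let $\hat Q_i=N^{-1}\sum_{t=0}^{N-1}f_{\omega_i(t)}$. Under Assumption \ref{asu:reg} and Assumption \ref{asu:moment} below,
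\[
\EE\bigl[\|\hat Q_i-Q^{\pi_i}\|_{\varsigma_i}^2\bigr]=\cO\bigl(R^2\,T_{\TD}^{-1/2}+R^{5/2}m^{-1/4}+R\kappa\bigr).
\]
\end{proposition}
\begin{proof}
The proof is in \S\ref{sec:td}.
\end{proof}

Three more conditions complete the setting.

\begin{assumption}[Variance]\label{asu:var}
For fixed $\alpha$, let $\xi_i(\alpha)$ be $\hat F_i\alpha-\tau_i\hat\nabla_i$ minus its mean over the batch. There is $\sigma_\xi>0$ such that $\EE[\|\xi_i(\delta_i)\|^2]$ and $\EE[\|\xi_i(\omega_i)\|^2]$ are at most $\tau_i^4\sigma_\xi^2/B$ for all $i\in[T]$.
\end{assumption}

\begin{assumption}[Concentrability]\label{asu:conc}
There is $c_0>0$ such that $\|\mathrm d\sigma_*/\mathrm d\sigma_i\|_{\sigma_i}\le c_0$ and $\|\mathrm d\sigma_*/\mathrm d\varsigma_i\|_{\varsigma_i}\le c_0$ for all $i\in[T]$.
\end{assumption}

\begin{assumption}[Moment at Initialization]\label{asu:moment}
There is $M>0$ such that $\EE[\sup_x f_W(x)^2]\le M^2$.
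\end{assumption}

Our four assumptions follow from Assumptions 4.2, 4.10, 4.11, and 4.12 of \citet{wang2020neural}, in that order.

\begin{theorem}[Global Optimality and Convergence]\label{thm:main}
Under Assumptions \ref{asu:reg} and \ref{asu:var}--\ref{asu:moment}, the algorithm of \S\ref{sec:algo} satisfies
\[
\frac1T\sum_{i=1}^T\EE\bigl[J(\pi^*)-J(\pi_i)\bigr]\le\frac{\log|\cA|+(M+2R)^2/2+4R}{(1-\gamma)\sqrt T}+\frac{\cE}{1-\gamma},
\]
where
\begin{align*}
\cE&=\underbrace{2c_0R^{1/2}(\sigma_\xi^2/B)^{1/4}}_{\textstyle\rm(a)}
+\underbrace{\cO\bigl(R^{3/2}m^{-1/4}+c_0R^{5/4}m^{-1/8}\bigr)}_{\textstyle\rm(b)}\\
&\qquad+\underbrace{c_0\cdot\cO\bigl(R\,T_{\TD}^{-1/4}+R^{5/4}m^{-1/8}+(R\kappa)^{1/2}\bigr)}_{\textstyle\rm(c)}.
\end{align*}
\end{theorem}
\begin{proof}
The proof is in \S\ref{sec:proof}.
\end{proof}

Term (a) comes from the finite batch, (b) from the variation of the features over $\cB$, and (c) from the critic.

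Theorem \ref{thm:main} contains Theorem 4.13 of \citet{wang2020neural}, which bounds the minimum over $i$ when $\kappa=0$ and $T_{\TD}=\Omega(m)$. In that case (c) is $c_0\cdot\cO(R^{5/4}m^{-1/8})$. Their bound has $\sqrt8$ in place of $2$ in (a), and it has the further term $\cO(\tau_{i+1}T^{1/2}R^{3/2}m^{-1/4})$. For the leading term, $(M+2R)^2/2+4R\le9R^2+M^2$, which is the constant their proof yields. Their statement prints $9R^2+M$, and \S\ref{sec:constant} shows that this form follows as well.

\begin{corollary}[Sufficient Width]\label{cor:main}
In Theorem \ref{thm:main}, let $\kappa=0$, $m=\Omega(R^{10}T^4)$, $T_{\TD}=\Omega(m)$, and $B=\Omega(R^2T^2\sigma_\xi^2)$. Then, with a constant that also depends on $c_0$,
\[
\min_{i\in[T]}\EE\bigl[J(\pi^*)-J(\pi_i)\bigr]=\cO\biggl(\frac{\log|\cA|+R^2}{(1-\gamma)\sqrt T}\biggr).
\]
\end{corollary}
\begin{proof}
Each term of $\cE$ is $\cO(T^{-1/2})$.
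\end{proof}

Corollary 4.14 of \citet{wang2020neural} gives this rate, with $R^2$ absorbed in the constant, for $m=\Omega(R^{10}T^6)$.

\begin{remark}[On the Condition $\kappa=0$]\label{rem:kappa}
Every member of $\cF_{R,\infty}$ is within $R$ of $f_W$ pointwise, and $f_W(x)$ is an unbounded random variable. Hence $Q^\pi\in\cF_{R,\infty}$ cannot hold for almost every initialization; \citet{cayci2021sample} note the error caused by $f_W$. Our proof does not exploit this defect, since Theorem \ref{thm:main} holds for every value of $\kappa$. The proof also applies to the symmetric initialization used by those authors, in which $[W]_{j+m/2}=[W]_j$ and $b_{j+m/2}=-b_j$. The only change is that Lemma \ref{lem:vc} is applied to $m/2$ samples. In that case $f_W=0$, and $Q^\pi\in\cF_{R,\infty}$ is a condition on the decision process alone.
\end{remark}

\section{Proof of Main Results}\label{sec:proof}

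We use the following fact about tangent models, proved in Lemma \ref{lem:lin}. There are random variables $H$ and $\varepsilon$, determined by the initialization, such that for all $\theta,\theta',\alpha\in\cB$ and all admissible $\sigma$,
\begin{equation}\label{eq:lin}
\sup_x|\phi_\theta(x)^\top\alpha|\le H,\qquad \|(\phi_\theta-\phi_{\theta'})^\top\alpha\|_{\sigma,1}\le\varepsilon .
\end{equation}
They satisfy $\EE[H^2]\le(M+2R)^2$ and $(\EE[\varepsilon^2])^{1/2}=\cO(R^{3/2}m^{-1/4})$. Because \eqref{eq:lin} holds simultaneously for all its arguments, these may be random.

The optimality gap is measured by the linear functional
\[
L_i(h)=\EE_{\nu_*}\bigl[\langle h(s,\cdot),\pi^*(\cdot\,|\,s)-\pi_i(\cdot\,|\,s)\rangle\bigr]=\EE_{\sigma_*}[\bar h].
\]

\begin{lemma}[Performance Difference \citep{kakade2002approximately}]\label{lem:pdl}
We have $(1-\gamma)(J(\pi^*)-J(\pi_i))=L_i(Q^{\pi_i})$.
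\end{lemma}
\begin{proof}
Integrate \eqref{eq:bellman} against $\sigma_*$ and use $\nu_*=(1-\gamma)\zeta+\gamma\,\sigma_*\cP$. This gives
$\EE_{\sigma_*}[Q^{\pi_i}]=(1-\gamma)J(\pi^*)+\EE_{\nu_*}[V^{\pi_i}]-(1-\gamma)J(\pi_i)$.
\end{proof}

\subsection{The Actor as Exponential Weights}

\begin{lemma}[Exact Exponential Weights]\label{lem:hedge}
Define the gain
\begin{equation}\label{eq:gain}
g_i=\frac1\eta\int_0^\eta\phi_{\theta_i(t)}^\top\delta_i\ud t,\qquad\text{where }\ \theta_i(t)=\frac{\tau_i\theta_i+t\,\delta_i}{\tau_i+t}\in\cB\ \text{ for }t>0.
\end{equation}
Then $\tau_{i+1}f_{\theta_{i+1}}=\tau_if_{\theta_i}+\eta\,g_i$, and
\[
\frac1T\sum_{i=1}^TL_i(g_i)\le\frac{\log|\cA|+H^2/2}{\sqrt T}.
\]
\end{lemma}
\begin{proof}
Fix $x$. The map $t\mapsto f_{\tau_i\theta_i+t\delta_i}(x)$ is continuous and piecewise linear. By \eqref{eq:homog} and \eqref{eq:actor}, it equals $\tau_if_{\theta_i}(x)$ at $t=0$ and $\tau_{i+1}f_{\theta_{i+1}}(x)$ at $t=\eta$. Its derivative is $\phi_{\theta_i(t)}(x)^\top\delta_i$ for all but finitely many $t$. This proves the first claim.

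Now fix $s$ and omit it from the notation. We have $|g_i|\le H$ by \eqref{eq:lin}, so Hoeffding's lemma (Lemma \ref{lem:hoeffding}) gives
\[
\log(Z_{i+1}/Z_i)=\log\langle e^{\eta g_i},\pi_i\rangle\le\eta\,\langle g_i,\pi_i\rangle+\eta^2H^2/2 .
\]
Since $\tau_1=0$, we have $Z_1=|\cA|$ and $Z_{T+1}=\sum_a\exp(\eta\sum_ig_i(a))$. Therefore
\[
\eta\sum_{i=1}^T\langle g_i,\pi^*\rangle\le\log Z_{T+1}\le\log|\cA|+\eta\sum_{i=1}^T\langle g_i,\pi_i\rangle+H^2/2 .
\]
Divide by $\eta T=\sqrt T$ and integrate against $\nu_*$.
\end{proof}

The next lemma says that the direction $\delta_i$ acts almost like the critic parameter $\omega_i$.

\begin{lemma}[Actor Error]\label{lem:actor}
For $i\ge2$, we have
$\EE\bigl[\|\bar\phi_{\theta_i}^\top(\omega_i-\delta_i)\|_{\sigma_i}^2\bigr]\le4R\,\sigma_\xi/\sqrt B+8R\,\EE[\varepsilon]$.
\end{lemma}
\begin{proof}
The proof is in \S\ref{sec:actor}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

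\begin{proof}
By the definitions of $g_i$, $\hat Q_i$, and $\omega_i$,
\begin{equation}\label{eq:decomp}
\begin{aligned}
Q^{\pi_i}-g_i&=\underbrace{Q^{\pi_i}-\hat Q_i}_{\textstyle\rm(I)}
+\underbrace{\frac1N\sum_{t=0}^{N-1}(\phi_{\omega_i(t)}-\phi_{\theta_i})^\top\omega_i(t)}_{\textstyle\rm(II)}\\
&\qquad+\underbrace{\phi_{\theta_i}^\top(\omega_i-\delta_i)}_{\textstyle\rm(III)}
+\underbrace{\frac1\eta\int_0^\eta(\phi_{\theta_i}-\phi_{\theta_i(t)})^\top\delta_i\ud t}_{\textstyle\rm(IV)}.
\end{aligned}
\end{equation}
We apply $L_i$ to each term. The functional $L_i$ is the difference of the expectations under the admissible distributions $\pi^*\cdot\nu_*$ and $\pi_i\cdot\nu_*$. By \eqref{eq:lin}, terms (II) and (IV) thus contribute at most $2\varepsilon$ each.

For the other two terms, the Cauchy--Schwarz inequality and Assumption \ref{asu:conc} give
\[
|L_i(h)|\le c_0\|\bar h\|_{\varsigma_i}\le c_0\|h\|_{\varsigma_i},\qquad |L_i(h)|\le c_0\|\bar h\|_{\sigma_i},
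\]
where we used that centering is an orthogonal projection in $L_2(\varsigma_i)$. We use the first bound for (I), and the second for (III) when $i\ge2$. When $i=1$, we have $\tau_1=0$, so $\delta_1$ is an arbitrary point of $\cB$. Then (III) is bounded by $2R$ pointwise and contributes at most $4R$.

Averaging over $i$ and using Lemmas \ref{lem:pdl} and \ref{lem:hedge}, we obtain
\begin{align*}
\frac{1-\gamma}T\sum_{i=1}^T\bigl(J(\pi^*)-J(\pi_i)\bigr)
&\le\frac{\log|\cA|+H^2/2}{\sqrt T}+\frac{4R}T+4\varepsilon\\
&\quad+\frac{c_0}T\sum_{i=1}^T\|\hat Q_i-Q^{\pi_i}\|_{\varsigma_i}+\frac{c_0}T\sum_{i=2}^T\|\bar\phi_{\theta_i}^\top(\omega_i-\delta_i)\|_{\sigma_i}.
\end{align*}
Take expectations and apply Jensen's inequality. The first two terms give the leading term of the theorem. By Proposition \ref{prop:critic}, the first sum on the right gives (c). By Lemma \ref{lem:actor}, the second sum and $4\varepsilon$ together give (a) and (b).
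\end{proof}

\appendix

\section{Linearization Error}

An $L_1$ estimate suffices for every use we make of linearization. It also covers $d=2$, where the moment $\EE[\|[W]_j\|^{-2}]$ in the usual $L_2$ estimate is infinite.

\begin{lemma}[Tangent Models]\label{lem:lin}
Let $\lambda=(cR)^{1/2}m^{-1/4}$, and let $n$ be the number of indices $j$ with $\|[W]_j\|\le\lambda$. Under Assumptions \ref{asu:reg} and \ref{asu:moment}, \eqref{eq:lin} holds with
\[
H=\sup_x|f_W(x)|+2R,\qquad \varepsilon=3R\sqrt{n/m}+9R\lambda .
\]
Moreover, $\EE[H^2]\le(M+2R)^2$ and $(\EE[\varepsilon^2])^{1/2}\le14R\lambda$.
\end{lemma}
\begin{proof}
Put $u_j=\|[\theta-W]_j\|+\|[\theta'-W]_j\|+\|[\alpha-W]_j\|$, so that $\|u\|\le3R$. Suppose that neuron $j$ is active at $x$ for exactly one of $\theta$ and $\theta'$. Then one of the two disagrees with $W$, so $|x^\top[W]_j|\le\|[\theta-W]_j\|+\|[\theta'-W]_j\|$. Hence both $|x^\top[W]_j|$ and $|x^\top[\alpha]_j|$ are at most $u_j$. It follows that
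\begin{equation}\label{eq:flip}
|(\phi_\theta(x)-\phi_{\theta'}(x))^\top\alpha|\le\frac1{\sqrt m}\sum_{j=1}^mu_j\,\ind\{|x^\top[W]_j|\le u_j\}\le\|u\|.
\end{equation}
Taking $\theta'=\alpha=W$ gives $|\phi_\theta^\top W-f_W|\le R$. Since also $|\phi_\theta^\top(\alpha-W)|\le R$ for every $\alpha\in\cB$, the first bound in \eqref{eq:lin} follows.

For the second bound, integrate the first inequality in \eqref{eq:flip} against $\sigma$. Bound the probability of the $j$-th event by $1$ if $\|[W]_j\|\le\lambda$, and by $c\,u_j/\lambda$ otherwise. The result is at most
\[
m^{-1/2}\bigl(\sqrt n\,\|u\|+c\,\|u\|^2/\lambda\bigr)\le\varepsilon .
\]
Finally, for $w\sim\mu$, Markov's inequality and Bernoulli's inequality with $d\ge2$ give
\[
\EE[n/m]=\PP(\|w\|\le\lambda)\le e\,\EE\bigl[e^{-\|w\|^2/\lambda^2}\bigr]=e\,\bigl(1+2/(d\lambda^2)\bigr)^{-d/2}\le e\lambda^2 .
\]
Both moment bounds now follow from Minkowski's inequality, as $3\sqrt e+9\le14$.
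\end{proof}

\section{Neural TD}\label{sec:td}

The policy $\pi_i$ depends on $W$. The approximation lemma of \citet{rahimi2009weighted}, which the original proof invokes, concerns a fixed target and a fixed distribution. We use the following uniform statement instead. Let $\mu_m$ be the empirical distribution of $[W]_1,\dots,[W]_m$, and put
\[
D=\sup_{x,y}\bigl|(\mu_m-\mu)\{w:w^\top x>0,\ w^\top y>0\}\bigr| .
\]

\begin{lemma}[Choice of Comparator]\label{lem:dual}
Let $\Lambda$ be a signed measure on $\cS\times\cA$ with total variation at most $G$, and write $\Lambda(h)=\int h\ud\Lambda$. For every $q\in\cF_{R,\infty}$,
\[
\min_{\alpha\in\cB}\Lambda(\phi_W^\top\alpha)\le\Lambda(q)+GR\sqrt D .
\]
Under Assumption \ref{asu:reg}, we have $\EE[D]=\cO(m^{-1/2})$.
\end{lemma}
\begin{proof}
Let $v(w)=\int\ind\{w^\top x>0\}\,x\ud\Lambda(x)$. The $j$-th block of $\Lambda(\phi_W)$ is $b_j\,v([W]_j)/\sqrt m$, and the function $\iota$ representing $q$ satisfies $\|\iota(w)\|\le R$. Hence
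\begin{align*}
\min_{\alpha\in\cB}\Lambda(\phi_W^\top\alpha)&=\Lambda(f_W)-R\,\|v\|_{\mu_m},\\
\Lambda(q)=\Lambda(f_W)+\int v^\top\iota\ud\mu&\ge\Lambda(f_W)-R\,\|v\|_\mu .
\end{align*}
Since $\|v(w)\|^2=\iint x^\top y\;\ind\{w^\top x>0,\,w^\top y>0\}\ud\Lambda(x)\ud\Lambda(y)$, the squares of $\|v\|_\mu$ and $\|v\|_{\mu_m}$ differ by at most $G^2D$. The norms themselves thus differ by at most $G\sqrt D$, which proves the first claim.

Lemma \ref{lem:vc} gives $\EE[D]\le C\sqrt{d/m}$, so it remains to bound $d$. Some coordinate $x^{(k)}$ of the unit vector $x$ has second moment at most $1/d$ under $\sigma_*$. Markov's inequality and Assumption \ref{asu:reg} give $1/2\le\sigma_*\{|x^{(k)}|\le\sqrt{2/d}\}\le c\sqrt{2/d}$. Thus $d\le8c^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:critic}}

\begin{proof}
Let $\EE'$ denote expectation given everything before the $i$-th critic update, including the initialization. Write $\omega(t)=\omega_i(t)$ and $e_t=f_{\omega(t)}-Q^{\pi_i}$. For the analysis, run \eqref{eq:td} for one extra step, so that all sums below range over $0\le t<N$. By \eqref{eq:lin}, we have $|\Delta_t|\le G$, where $G=2H+Q_{\max}$.

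Given $\omega(t)$, both $x_t$ and $x_t'$ have law $\varsigma_i$. The Bellman equation \eqref{eq:bellman} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:lower}
\EE'[\Delta_t\,e_t(x_t)]=\EE'\bigl[(e_t(x_t)-\gamma\,e_t(x_t'))\,e_t(x_t)\bigr]\ge(1-\gamma)\,\EE'\bigl[\|e_t\|_{\varsigma_i}^2\bigr].
\end{equation}

For an upper bound, fix $\alpha\in\cB$. The projection is nonexpansive and $\phi_\omega^\top\omega=f_\omega$, so
\[
\|\omega(t+1)-\alpha\|^2\le\|\omega(t)-\alpha\|^2-2\eta_{\TD}\,\Delta_t\bigl(f_{\omega(t)}(x_t)-\phi_{\omega(t)}(x_t)^\top\alpha\bigr)+\eta_{\TD}^2G^2 .
\]
Sum over $t$, divide by $2\eta_{\TD}N$, and apply $\EE'$. By \eqref{eq:lin}, replacing $\phi_{\omega(t)}$ with $\phi_W$ then costs at most $G\varepsilon$. We obtain
\begin{equation}\label{eq:upper}
\frac1N\sum_t\EE'\bigl[\Delta_t\,f_{\omega(t)}(x_t)\bigr]\le\Lambda(\phi_W^\top\alpha)+G\varepsilon+\frac{R^2}{2\eta_{\TD}N}+\frac{\eta_{\TD}G^2}2,
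\end{equation}
where $\Lambda(h)=N^{-1}\sum_t\EE'[\Delta_t\,h(x_t)]$. The signed measure $\Lambda$ does not depend on $\alpha$, and $|\Lambda(h)|\le G\|h\|_{\varsigma_i,1}$. By Lemma \ref{lem:dual} and the definition of $\kappa_i$,
\[
\min_{\alpha\in\cB}\Lambda(\phi_W^\top\alpha)\le\Lambda(Q^{\pi_i})+G\kappa_i+GR\sqrt D .
\]
Use the minimizer in \eqref{eq:upper} and subtract $\Lambda(Q^{\pi_i})$ from both sides. The left side becomes $N^{-1}\sum_t\EE'[\Delta_t\,e_t(x_t)]$. By \eqref{eq:lower} and the convexity of the squared norm,
\[
(1-\gamma)\,\EE'\bigl[\|\hat Q_i-Q^{\pi_i}\|_{\varsigma_i}^2\bigr]\le\frac{R^2}{2\eta_{\TD}N}+\frac{\eta_{\TD}G^2}2+G\bigl(\varepsilon+\kappa_i+R\sqrt D\bigr).
\]
Now take the full expectation. We have $\EE[G^2]=\cO(R^2)$, and both $\eta_{\TD}$ and $1/(\eta_{\TD}N)$ are $\cO(T_{\TD}^{-1/2})$. By the Cauchy--Schwarz inequality, the last term has mean $\cO(R^{5/2}m^{-1/4}+R\kappa+R^2m^{-1/4})$. Since $R>1$, the proposition follows.
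\end{proof}

\section{Proof of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:actor}}\label{sec:actor}

\begin{proof}
Let $\rho(\alpha)=\EE_{\sigma_i}[\bar\phi_{\theta_i}\,(\phi_{\theta_i}^\top\alpha-f_{\omega_i})]$. Since $\bar\phi_{\theta_i}$ has mean zero at each state, $\EE_{\sigma_i}[\bar\phi_{\theta_i}\phi_{\theta_i}^\top]=\EE_{\sigma_i}[\bar\phi_{\theta_i}\bar\phi_{\theta_i}^\top]$. Hence
\[
\hat F_i\alpha-\tau_i\hat\nabla_i=\tau_i^2\,\rho(\alpha)+\xi_i(\alpha).
\]
As $f_{\omega_i}=\phi_{\omega_i}^\top\omega_i$ and $\|\bar\phi_{\theta_i}(x)\|\le2$, \eqref{eq:lin} gives $\|\rho(\omega_i)\|\le2\varepsilon$. Comparing the minimizer $\delta_i$ in \eqref{eq:actor} with $\omega_i\in\cB$ gives
\[
\|\rho(\delta_i)\|\le2\varepsilon+\tau_i^{-2}\bigl(\|\xi_i(\delta_i)\|+\|\xi_i(\omega_i)\|\bigr).
\]
Since $\|\omega_i-\delta_i\|\le2R$, we conclude that
\begin{align*}
\|\bar\phi_{\theta_i}^\top(\omega_i-\delta_i)\|_{\sigma_i}^2&=(\omega_i-\delta_i)^\top\bigl(\rho(\omega_i)-\rho(\delta_i)\bigr)\\
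&\le8R\varepsilon+2R\,\tau_i^{-2}\bigl(\|\xi_i(\delta_i)\|+\|\xi_i(\omega_i)\|\bigr).
\end{align*}
Take expectations and use Assumption \ref{asu:var}.
\end{proof}

\subsection{The Leading Constant}\label{sec:constant}

This subsection is not used in the proof of Theorem \ref{thm:main}. It recovers the constant $9R^2+M$ as printed by \citet{wang2020neural}. Apply Lemma \ref{lem:contraction} given $W$, with $\Phi(z)=\max\{z,0\}^2$. This yields
\[
\EE\Bigl[\Phi\Bigl(\sup_xf_W(x)\Bigr)\Bigr]\le\EE\Bigl[\Bigl\|m^{-1/2}\sum_{j=1}^m b_j[W]_j\Bigr\|^2\Bigr]=1 .
\]
By symmetry the same bound holds for $-f_W$, so $\EE[\sup_xf_W(x)^2]\le2$. We may therefore apply Theorem \ref{thm:main} with $M'=\min\{M,\sqrt2\}$ in place of $M$. Since $R>1$,
\[
(M'+2R)^2/2+4R\le M+(2\sqrt2+6)R^2\le M+9R^2 .
\]

\section{Auxiliary Lemmas}

We quote three textbook facts. The third is used only in \S\ref{sec:constant}.

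\begin{lemma}[\citealp{hoeffding1963probability}]\label{lem:hoeffding}
If a random variable satisfies $|X|\le H$ for a constant $H$, then $\log\EE[e^{\eta X}]\le\eta\,\EE[X]+\eta^2H^2/2$ for all $\eta\in\RR$.
\end{lemma}

\begin{lemma}[Uniform Law of Large Numbers]\label{lem:vc}
Let $\mu_m$ be the empirical distribution of $m$ independent samples from a distribution $\mu$ on $\RR^d$. Let $\mathcal C$ be the class of intersections of two open half-spaces. Then $\EE[\sup_{A\in\mathcal C}|\mu_m(A)-\mu(A)|]\le C\sqrt{d/m}$ for an absolute constant $C$.
\end{lemma}

This is Theorem 8.3.23 of \citet{vershynin2018high}, applied to a class whose VC dimension is at most an absolute constant times $d$ \citep[Lemma 3.2.3]{blumer1989learnability}.

\begin{lemma}[Contraction Inequality]\label{lem:contraction}
Let $\Phi:\RR\to\RR$ be convex and nondecreasing, let $K\subset\RR^m$ be bounded, and let $b_1,\dots,b_m$ be independent uniform signs. Then
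\[
\EE\Bigl[\Phi\Bigl(\sup_{z\in K}\sum_{j=1}^mb_j\max\{z_j,0\}\Bigr)\Bigr]\le\EE\Bigl[\Phi\Bigl(\sup_{z\in K}\sum_{j=1}^mb_jz_j\Bigr)\Bigr].
\]
\end{lemma}

This is the one-sided inequality established in the proof of Theorem 4.12 of \citet{ledoux1991probability}.

\end{document}
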